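\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{maincorollary}{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{mainremark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\spn}[1]{|\!|\!|#1|\!|\!|_p}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Low-Rank Approximations\\ Are Exact for a Nearby Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without a singular value gap, a rank-$k$ matrix $\hA$ can approximate $A$ almost as well as the
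truncated singular value decomposition (SVD) $A_k$ does, and still be far from $A_k$. We show that
$\hA$ is nevertheless an exact truncated SVD of a matrix $A+E$ with
$\|E\|_2^2\leq\frac32\,(\|A-\hA\|_F^2-\|A-A_k\|_F^2)$.
Similarly, a subspace whose approximation error is nearly optimal in a Schatten $p$-norm,
$1\leq p<\infty$, is an exact dominant subspace of a matrix that is close to $A$ in the same norm.
The constant in this second bound is $\sqrt2$ for all $p\geq2$, and it drops to $\sqrt5/2$ for square
and wide matrices in the Frobenius norm. All three constants are best possible, and no bound involves
a gap, the rank or the dimensions. Near-optimality in the two-norm does not imply a small backward error.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A18, 15A42, 15A60, 65F15, 65F55.

\section{Introduction}
Many fast algorithms approximate a matrix $A\in\real^{m\times n}$ by a matrix $\hA$ of rank $k$, often
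of the form $\hA=PA$ for an orthogonal projector $P$. The usual guarantee is that the error $A-\hA$ is
almost as small as the error of the truncated SVD $A_k$, in the Frobenius norm, the two-norm or
another Schatten norm \cite{BCW22,Gu15,MM15,Woo14}.

Drineas and Ipsen \cite{DI19} separated this problem from that of approximating the dominant subspace
of $A$. The approximation error is well-conditioned whether or not there is a gap between
$\sigma_k(A)$ and $\sigma_{k+1}(A)$. In particular, if $P$ projects onto $k$ dominant left singular
vectors of $A+E$, then
\begin{equation}\label{e_DI}
\|(I-P)A\|_2\ \leq\ \|A-A_k\|_2+2\,\|E\|_2,
\end{equation}
see \cite[Section 2.3]{DI19}. The dominant subspace does need a gap, and so does $A_k$, whose condition
number is $\sigma_k(A)/(\sigma_k(A)-\sigma_{k+1}(A))$ \cite{BV22}. Hence a nearly optimal error does
not imply a small forward error. For instance, $\diag(0,1)$ is a nearly optimal rank-one approximation
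of $\diag(1+\epsilon,1)$, but its range is orthogonal to the dominant subspace.

We ask whether (\ref{e_DI}) has a converse: \emph{Does every good low-rank approximation come from the
exact SVD of a nearby matrix?} We have not found this question in the literature. The answer is yes if
``good'' refers to a Schatten $p$-norm with $p<\infty$, and no if it refers to the two-norm. For
$p<\infty$, therefore, finding a subspace with nearly optimal approximation error is the same problem
as finding a dominant subspace with small backward error.

\paragraph{Overview.}
Sections~\ref{s_svd}--\ref{s_def} fix the notation and list the known inequalities that we use, and
Section~\ref{s_high} states the main results. The proofs are in Section~\ref{s_approx} for
approximating matrices, and in Section~\ref{s_sub} and Appendix~\ref{s_app} for subspaces.

\subsection{Truncations and dominant projectors}\label{s_svd}
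Throughout, $A\in\real^{m\times n}$ and $1\leq k<\min\{m,n\}$. Singular values $\sigma_j$, and
eigenvalues $\lambda_j$ of symmetric matrices, are in non-increasing order, and $\sigma_j=0$ if $j$
exceeds a dimension of the matrix. We write $G\preceq H$ if $H-G$ is positive semi-definite. The
positive part of a number or a symmetric matrix is $(\cdot)_+$, and $\|x\|$ is the Euclidean norm of
a vector.

\begin{definition}
Let $B=U\Sigma V^T$ be any SVD of $B\in\real^{m\times n}$, and let $U_k$, $\Sigma_k$, $V_k$ be the parts
that belong to $\sigma_1(B),\ldots,\sigma_k(B)$. We call $U_k\Sigma_kV_k^T$ a \emph{truncation} of $B$,
and say that the projector $U_kU_k^T$ is \emph{dominant} for $B$.
\end{definition}

Neither object need be unique, and $A_k$ denotes any truncation of $A$. If
\begin{equation}\label{e_crit}
B=\diag(S,T),\qquad S\in\real^{k\times k},\qquad \|T\|_2\leq\sigma_k(S),
\end{equation}
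then $\diag(S,0)$ is a truncation of $B$, and $\diag(I_k,0)$ is dominant for $B$. Conversely, if $S$ is
nonsingular, then every matrix with truncation $\diag(S,0)$ has the form (\ref{e_crit}).

\subsection{Schatten $p$-norms}\label{s_norms}
For real $p\geq1$, the Schatten $p$-norm is $\spn{A}\equiv(\sum_j\sigma_j(A)^p)^{1/p}$. The cases $p=1$
and $p=2$ are the trace norm $\|A\|_*$ and the Frobenius norm $\|A\|_F$, and the limit $p\to\infty$ is
the two-norm $\|A\|_2$. In each of these norms, $A_k$ is a best approximation of rank at most $k$. Set
$$q\equiv\max\{p,2\},\qquad \ell\equiv\min\{p,2\}.$$
Besides Weyl's monotonicity and interlacing inequalities, we need the following facts. The first is
from \cite{BK90}, and the others can be found in \cite[Chapters III and IV]{Bha97}.

\begin{lemma}\label{l_facts}
Let $1\leq p<\infty$, and let $G,H\succeq0$ have the same order.
\begin{enumerate}
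\item Partitioned matrices: If $X$ consists of two block rows, or of two block columns, $X_1$ and $X_2$, then
\begin{equation}\label{e_part}
\left(\spn{X_1}^q+\spn{X_2}^q\right)^{1/q}\ \leq\ \spn{X}\ \leq\
\left(\spn{X_1}^{\ell}+\spn{X_2}^{\ell}\right)^{1/\ell}.
\end{equation}
\item Mirsky's theorem: $\sum_j|\sigma_j(X)-\sigma_j(Y)|^p\leq\spn{X-Y}^p$.
\item Lidskii's theorem: The vector with elements $\lambda_j(G+H)-\lambda_j(H)$ is majorized by the vector
of eigenvalues of $G$.
\item Rotfel'd's theorem: If $\psi$ is concave and non-negative on $[0,\infty)$ with $\psi(0)=0$, then
$\tr\psi(G+H)\leq\tr\psi(G)+\tr\psi(H)$.
\end{enumerate}
\end{lemma}

\subsection{Excess errors and backward errors}\label{s_def}
The first definition measures how far an approximation error is from optimal. The second measures how
much $A$ must change for the approximation to become exact.

\begin{definition}
The \emph{excess} of $\hA\in\real^{m\times n}$ with $\rank(\hA)\leq k$ is
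$$\delta_p(\hA)\ \equiv\ \left(\spn{A-\hA}^q-\spn{A-A_k}^q\right)^{1/q}.$$
\end{definition}

\begin{definition}
The \emph{backward errors} of $\hA$, and of an orthogonal projector $P\in\real^{m\times m}$ of rank $k$, are
\begin{align*}
\beta(\hA)&\ \equiv\ \min\{\|E\|_2:\ \hA\text{ is a truncation of }A+E\},\\
\eta_p(P)&\ \equiv\ \min\{\spn{E}:\ P\text{ is dominant for }A+E\}.
\end{align*}
\end{definition}

For $p=2$ we write $\delta_F$ and $\eta_F$. The minima exist because the two sets of perturbations are
closed and contain $E=\hA-A$ and $E=PA-A$, respectively. These choices bound the backward errors by the
whole approximation error, which stays away from zero if $\rank(A)>k$. Our aim is to replace the whole
error by the excess.

\subsection{Highlights of the main results}\label{s_high}
We bound the backward error of an approximating matrix (Section~\ref{s_h1}) and of a subspace
(Section~\ref{s_h2}), and then show that the best constant for subspaces depends on the shape of $A$
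(Section~\ref{s_h3}). No assumption is made about the singular values of $A$, the size of the excess,
or the origin of the approximation.

\subsubsection{Low-rank approximations as exact truncations}\label{s_h1}
The first result applies to every matrix of rank at most $k$, including those that are not
projections of $A$.

\begin{maintheorem}[Backward error of an approximation]\label{t_1}
Let $\hA\in\real^{m\times n}$ with $\rank(\hA)\leq k$. Then $\hA$ is a truncation of a matrix $A+E$ with
$$\|E\|_2^2\ \leq\ \tfrac32\left(\|A-\hA\|_F^2-\|A-A_k\|_F^2\right).$$
The constant $3/2$ is best possible for every $k\geq2$. If $k=1$, or if $\hA=PA$ for an orthogonal
projector $P$, then the best constant is $1$.
\end{maintheorem}

\begin{proof}
See Theorem~\ref{t_beta} for the bounds, and Examples~\ref{x_32} and~\ref{x_1} for their optimality.
\end{proof}

The two-norm on the left cannot be replaced by a Schatten $p$-norm with $p<\infty$, unless the constant
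grows with the dimension (Example~\ref{x_dim}).

The closest earlier result that we know is Gu's reverse Eckart--Young theorem \cite[Section 3]{Gu15},
$$\|A-\hA\|_2^2\leq\sigma_{k+1}(A)^2+\delta_F(\hA)^2,\qquad
\sum_{j=1}^k\big(\sigma_j(A)-\sigma_j(\hA)\big)^2\leq\delta_F(\hA)^2.$$
It uses the same excess to control the two-norm error and the singular values of $\hA$.
Theorem~\ref{t_1} accounts for the singular vectors as well: one perturbation makes all $k$ singular
triplets of $\hA$ exact, and makes them the leading ones.

\subsubsection{Approximating subspaces as exact dominant subspaces}\label{s_h2}
If only the subspace has to be exact, then the perturbation can be measured in the same norm as the
approximation error.

\begin{maintheorem}[Backward error of a subspace]\label{t_2}
Let $P\in\real^{m\times m}$ be an orthogonal projector of rank $k$. There is a single matrix $E$ with
$\rank(E)\leq2k$ such that $P$ is dominant for $A+E$ and
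\begin{align*}
\spn{E}&\ \leq\ \sqrt2\,\left(\spn{(I-P)A}^p-\spn{A-A_k}^p\right)^{1/p}&&\text{for all }2\leq p<\infty,\\
\spn{E}&\ \leq\ 2^{1/p}\left(\spn{(I-P)A}^2-\spn{A-A_k}^2\right)^{1/2}&&\text{for all }1\leq p\leq2.
\end{align*}
For each $k$ and each $2\leq p<\infty$, the constant $\sqrt2$ is best possible, even if $E$ may depend
on $p$ and have any rank.
\end{maintheorem}

\begin{proof}
See Theorem~\ref{t_eta} and Example~\ref{x_2}.
\end{proof}

Classical backward errors for eigenvectors and singular subspaces are expressed in terms of residuals
\cite{KPJ82,Sun96}. They make a subspace invariant or singular, but do not place it at the top of the
spectrum: the residual also vanishes for the singular vectors of the $k$ smallest singular values. The
lower bound in \cite[Section 3.2]{DI19} does concern the dominant subspace, but it bounds the subspace
angle by the whole approximation error, rather than by the excess.

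The argument behind (\ref{e_DI}) works in every Schatten norm. If $P$ is dominant for $A+E$, then
$$\spn{(I-P)A}\leq\spn{(I-P)(A+E)}+\spn{E}\leq\spn{A+E-A_k}+\spn{E}\leq\spn{A-A_k}+2\,\spn{E}.$$
Together with Theorem~\ref{t_2} this gives the equivalence announced above,
$$\tfrac12\left(\spn{(I-P)A}-\spn{A-A_k}\right)\ \leq\ \eta_p(P)\ \leq\
2^{1/\ell}\left(\spn{(I-P)A}^q-\spn{A-A_k}^q\right)^{1/q}.$$

The proof of Theorem~\ref{t_2} also extends Theorem~\ref{t_1} to all $p<\infty$, with a larger constant.
Thus every relative-error guarantee in such a norm is also a backward error guarantee.

\begin{maincorollary}[Relative-error approximations]\label{c_1}
Let $1\leq p<\infty$, and let $\hA$ have rank at most $k$ and satisfy
$\spn{A-\hA}^q\leq(1+\epsilon)\,\spn{A-A_k}^q$. Then $\hA$ is a truncation of a matrix $A+E$ with
$$\|E\|_2\ \leq\ 4\,\delta_p(\hA)\ \leq\ 4\,\epsilon^{1/q}\,\spn{A-A_k}.$$
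\end{maincorollary}

\begin{proof}
See Theorem~\ref{t_four}.
\end{proof}

\subsubsection{Square and wide matrices}\label{s_h3}
The matrices that show the optimality of $\sqrt2$ have more rows than columns. In the Frobenius norm
this is unavoidable.

\begin{maintheorem}[Frobenius norm, $m\leq n$]\label{t_3}
Let $m\leq n$, and let $P\in\real^{m\times m}$ be an orthogonal projector of rank $k$. Then $P$ is
dominant for a matrix $A+E$ with
$$\|E\|_F^2\ \leq\ \tfrac54\left(\|(I-P)A\|_F^2-\|A-A_k\|_F^2\right).$$
The constant $5/4$ is best possible for every $k$.
\end{maintheorem}

\begin{proof}
See Theorem~\ref{t_wide} and Example~\ref{x_54}.
\end{proof}

\begin{mainremark}[Tightness]\leavevmode
\begin{itemize}
\item ``Best possible'' refers to constants that are valid for all admissible dimensions $m$ and $n$.
\item For no $p$ can the exponent $q=\max\{p,2\}$ in Theorem~\ref{t_2} be decreased, whatever the constant
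(Example~\ref{x_exp}).
\item There is no analogue for $p=\infty$. A projector can be exactly optimal in the two-norm and have a
positive backward error (Example~\ref{x_exp}).
\item We do not determine the best constants for $p<2$ in Theorem~\ref{t_2}, for $p\neq2$ in
Corollary~\ref{c_1}, or for $p\neq2$ when $m\leq n$.
\end{itemize}
\end{mainremark}

\section{Backward errors of low-rank approximations}\label{s_approx}
We express $\beta(\hA)$ as a maximum over pairs of vectors (Section~\ref{s_formula}). A maximizing pair
defines a rank-one update of $\hA$, and we bound the cost of returning from the updated matrix to rank
$k$ (Section~\ref{s_update}). It follows that an approximation with a large backward error can be
improved by a large amount (Section~\ref{s_bound}). Examples show that the constants are optimal
(Section~\ref{s_tight1}).

By orthogonal invariance we may assume that
\begin{equation}\label{e_setup}
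\hA=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad
R\equiv A-\hA=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix},\qquad
S\in\real^{k\times k},\qquad \hs\equiv\sigma_k(S).
\end{equation}
For $x\in\real^m$ and $y\in\real^n$, the leading $k$ elements form $x_1$ and $y_1$, and the remaining
ones form $x_2$ and $y_2$.

\subsection{An expression for the backward error}\label{s_formula}
If $\hs>0$, then (\ref{e_crit}) and its converse imply
\begin{equation}\label{e_beta}
\beta(\hA)=\min_{\|T\|_2\leq\hs}\|R-\diag(0,T)\|_2.
\end{equation}
Without the constraint on $T$, this is the completion problem solved in \cite{DKW82,Par78}. To handle
the constraint we use the basis from the Fuchs--Caves characterization of fidelity \cite{FC95}.

\begin{lemma}\label{l_dual}
If $\hs>0$, then
$$\beta(\hA)=\max_{\|x\|\leq1,\ \|y\|\leq1}\left(x^TRy-\hs\,\|x_2\|\,\|y_2\|\right).$$
\end{lemma}

\begin{proof}
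Denote the maximum by $\gamma\geq0$. Since $x_2^TTy_2\leq\hs\|x_2\|\|y_2\|$ for every $T$ in
(\ref{e_beta}), we have $\gamma\leq\beta(\hA)$.

For the other direction, apply the duality between two-norm and trace norm, and then the minimax
theorem, to (\ref{e_beta}). This gives
$$\beta(\hA)=\max_{\|\Omega\|_*\leq1}\left(\tr(R^T\Omega)-\hs\,\|\Omega_{22}\|_*\right),$$
where $\Omega$ is partitioned like $R$. Let $\Omega=U\Sigma V^T$ be a thin SVD of a maximizer, and set
$X\equiv U\Sigma^{1/2}$ and $Y\equiv V\Sigma^{1/2}$. Then $\Omega=XY^T$ and $X^TX=Y^TY=\Sigma$. Moreover
$\Omega_{22}=X_2Y_2^T$, where $X_2$ and $Y_2$ consist of all but the leading $k$ rows of $X$ and $Y$.

For $\epsilon>0$ define the positive definite matrices
$$G\equiv X_2^TX_2+\epsilon I,\qquad H\equiv Y_2^TY_2+\epsilon I,\qquad
W\equiv G^{-1/2}\big(G^{1/2}HG^{1/2}\big)^{1/2}G^{-1/2},$$
so that $WGW=H$. Let $w_i$ be an orthonormal basis of eigenvectors of $W$, with eigenvalues $\omega_i>0$.
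From $w_i^THw_i=\omega_i^2\,w_i^TGw_i$ we obtain
$$\sum_i\|X_2w_i\|\,\|Y_2w_i\|\ \leq\ \sum_i\omega_i\,w_i^TGw_i\ =\ \tr(WG)\ =\ \tr\big(G^{1/2}HG^{1/2}\big)^{1/2}.$$
In addition, $\sum_i\|Xw_i\|\,\|Yw_i\|=\tr\Sigma\leq1$. By homogeneity,
$x^TRy\leq\gamma\|x\|\|y\|+\hs\|x_2\|\|y_2\|$ for all $x$ and $y$. Hence
$$\tr(R^T\Omega)=\sum_i(Xw_i)^TR\,(Yw_i)\ \leq\ \gamma+\hs\,\tr\big(G^{1/2}HG^{1/2}\big)^{1/2}.$$
As $\epsilon\to0$, the last trace converges to $\|X_2Y_2^T\|_*=\|\Omega_{22}\|_*$. Thus $\beta(\hA)\leq\gamma$.
\end{proof}

\subsection{Rank-one updates, and the return to rank $k$}\label{s_update}
A matrix of rank $k+1$ can have a smaller error than $A_k$, but the gain is limited by its two smallest
non-zero singular values. The proof writes the matrix as an average of rank-$k$ matrices, as is done in
unbiased low-rank approximation \cite{BGMMS19}.

\begin{lemma}\label{l_round}
If $B\in\real^{m\times n}$ has $\rank(B)\leq k+1$, then
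$$\|A-A_k\|_F^2\ \leq\ \|A-B\|_F^2+2\,\sigma_k(B)\,\sigma_{k+1}(B).$$
\end{lemma}

\begin{proof}
Abbreviate $a\equiv\sigma_k(B)$ and $b\equiv\sigma_{k+1}(B)$. The case $b=0$ is clear, so let $b>0$. In an
SVD of $B$, replace the pair $(a,b)$ by $(a+b,0)$ to obtain $B'$, and by $(0,a+b)$ to obtain $B''$. Both
matrices have rank $k$, and $B=\alpha B'+(1-\alpha)B''$ with $\alpha\equiv a/(a+b)$. Therefore
\begin{align*}
\|A-A_k\|_F^2&\leq\alpha\,\|A-B'\|_F^2+(1-\alpha)\,\|A-B''\|_F^2\\
&=\|A-B\|_F^2+\alpha\,\|B-B'\|_F^2+(1-\alpha)\,\|B-B''\|_F^2.
\end{align*}
The last two summands add up to $2\alpha b^2+2(1-\alpha)a^2=2ab$.
\end{proof}

Next we bound this product for a rank-one update of $\hA$. The bound depends on $S$ only through its
smallest singular value.

\begin{lemma}\label{l_prod}
Let $\hs>0$, $x\in\real^m$, $y\in\real^n$, and $B\equiv\hA+xy^T$. Then
$$\sigma_k(B)\,\sigma_{k+1}(B)\ \leq\ \|x_2\|\,\|y_2\|\,\big(\hs+\|x_1\|\,\|y_1\|\big).$$
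If $k=1$, then the term $\|x_1\|\,\|y_1\|$ can be omitted.
\end{lemma}

\begin{proof}
Set $\mu\equiv\|x_1\|\|y_1\|$, $a_j\equiv\sigma_j(S)$ and $b_j\equiv\sigma_j(S+x_1y_1^T)$.
After orthogonal transformations of the trailing rows and columns, $B$ is zero outside its leading
submatrix of order $k+1$, which equals
$$\begin{pmatrix}S+x_1y_1^T&\|y_2\|\,x_1\\ \|x_2\|\,y_1^T&\|x_2\|\|y_2\|\end{pmatrix}
=\begin{pmatrix}I_k&x_1\\0&\|x_2\|\end{pmatrix}\begin{pmatrix}S&0\\y_1^T&\|y_2\|\end{pmatrix}.$$
Taking determinants gives $\prod_{j\leq k+1}\sigma_j(B)=\|x_2\|\|y_2\|\prod_{j\leq k}a_j$. Interlacing, for
submatrices and for rank-one perturbations, gives $\sigma_j(B)\geq b_j\geq a_{j+1}>0$ for $j<k$. Hence
\begin{equation}\label{e_det}
\sigma_k(B)\,\sigma_{k+1}(B)\ \leq\ \|x_2\|\,\|y_2\|\ \hs\ \prod_{j<k}\frac{a_j}{b_j}.
\end{equation}
For $k=1$ the product is empty, and we are done.

For $k>1$, let $J$ be the union of the intervals $(b_j,a_j)$ over all $j<k$ with $b_j<a_j$. Because
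$b_j\geq a_{j+1}$, these intervals are disjoint and lie in $(\hs,\infty)$. Mirsky's theorem with $p=1$
bounds their total length by $\mu$. Since $1/z$ is decreasing,
$$\sum_{j<k}\log\frac{a_j}{b_j}\ \leq\ \int_J\frac{dz}{z}\ \leq\ \int_{\hs}^{\hs+\mu}\frac{dz}{z}
\ =\ \log\frac{\hs+\mu}{\hs}.$$
Insert this into (\ref{e_det}).
\end{proof}

\subsection{Backward error, and Frobenius norm excess}\label{s_bound}
The three lemmas combine to give the bounds in Theorem~\ref{t_1}. The condition $\hA^T(A-\hA)=0$ below
holds whenever $\hA=PA$ for an orthogonal projector $P$.

\begin{theorem}\label{t_beta}
If $\rank(\hA)\leq k$, then $\beta(\hA)^2\leq\frac32\,\delta_F(\hA)^2$. If also $k=1$ or
$\hA^T(A-\hA)=0$, then $\beta(\hA)\leq\delta_F(\hA)$.
\end{theorem}

\begin{proof}
Abbreviate $\beta\equiv\beta(\hA)$ and $\delta\equiv\delta_F(\hA)$, and assume $\beta>0$.

If $\rank(\hA)<k$, add to $\hA$ a best rank-one approximation of $R$. The result has rank at most $k$ and
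squared error $\|R\|_F^2-\|R\|_2^2$. Thus $\delta\geq\|R\|_2\geq\beta$.

Now let $\rank(\hA)=k$, and let $x$ and $y$ attain the maximum in Lemma~\ref{l_dual}. Since $\beta>0$,
homogeneity forces $\|x\|=\|y\|=1$. For $t\geq0$, apply Lemmas~\ref{l_round} and~\ref{l_prod} to
$B=\hA+t\,xy^T$,
\begin{align*}
\|A-A_k\|_F^2&\leq\|R\|_F^2-2t\,x^TRy+t^2+2t\,\|x_2\|\|y_2\|\,\big(\hs+t\,\|x_1\|\|y_1\|\big)\\
&=\|R\|_F^2-2t\beta+\kappa\,t^2,\qquad\text{where}\quad\kappa\equiv1+2\,\|x_1\|\|x_2\|\,\|y_1\|\|y_2\|.
\end{align*}
The choice $t=\beta/\kappa$ gives $\beta^2\leq\kappa\,\delta^2$. Unit vectors satisfy
$\|x_1\|\|x_2\|\leq1/2$ and $\|y_1\|\|y_2\|\leq1/2$, so that $\kappa\leq3/2$.

If $k=1$, the last statement of Lemma~\ref{l_prod} allows us to replace $\kappa$ by $1$. If $\hA^TR=0$,
then the leading $k$ rows of $R$ are zero, and the objective in Lemma~\ref{l_dual} does not depend on
$x_1$. We can then choose a maximizer with $x_1=0$, for which $\kappa=1$.
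\end{proof}

\subsection{Tightness}\label{s_tight1}
The first two examples concern the constants, and the third concerns the norm of the perturbation.

\begin{example}[The constant $3/2$]\label{x_32}
For $k=2$ and small $\epsilon>0$, let $c\equiv\cos2\epsilon$, $s\equiv\sin2\epsilon$, and
$$A=\begin{pmatrix}1&0&0\\0&c&s\\0&-s&c\end{pmatrix},\qquad
\hA=\begin{pmatrix}1-\epsilon&0&0\\0&1+\epsilon&0\\0&0&0\end{pmatrix}.$$
Since $A$ is orthogonal, $\|A-A_k\|_F=1$ and
$$\delta_F(\hA)^2=\epsilon^2+(1+\epsilon-c)^2+s^2=6\epsilon^2+O(\epsilon^3).$$
Lemma~\ref{l_dual} with $x=(0,1,1)^T/\sqrt2$ and $y=(0,-1,1)^T/\sqrt2$ gives
$$\beta(\hA)\ \geq\ \frac{1+\epsilon}{2}+s-\frac{1-\epsilon}{2}\ =\ 3\epsilon+O(\epsilon^3).$$
Hence $\beta(\hA)^2/\delta_F(\hA)^2\to3/2$ as $\epsilon\to0$. For $k>2$, use $\diag(I_{k-2},A)$ and
$\diag(I_{k-2},\hA)$.
\end{example}

\begin{example}[The constant $1$]\label{x_1}
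Let $\hA=P=\diag(I_k,0)$ have order $k+1$, and let $A$ differ from $\hA$ by an entry $\epsilon>0$ in
position $(k+1,1)$. Then $\hA=PA$ and $\rank(A)=k$, so that $\delta_F(\hA)=\epsilon$. By (\ref{e_beta}),
also $\beta(\hA)=\epsilon$.
\end{example}

\begin{example}[Other norms of the perturbation]\label{x_dim}
Let $A=I_m$ and $\hA=\diag((1-\epsilon)I_k,0)$ with $0<\epsilon<1$, so that $\delta_F(\hA)=\sqrt{k}\,\epsilon$.
If $\hA$ is a truncation of $A+E$, then $\|A+E\|_2=1-\epsilon$, and Mirsky's theorem gives
$\spn{E}\geq m^{1/p}\epsilon$.
\end{example}

\section{Backward errors of subspaces}\label{s_sub}
We construct a perturbation that makes a given projector dominant (Section~\ref{s_con}), and bound it in
all Schatten norms (Section~\ref{s_sch}). A second construction gives the smaller constant for square and
wide matrices (Section~\ref{s_wide}). The lower bounds come last (Section~\ref{s_tight2}).

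\subsection{Construction of the perturbation}\label{s_con}
Let $P$ be an orthogonal projector of rank $k$. Choose orthonormal bases of $\real^m$ and $\real^n$ whose
leading $k$ vectors span, respectively, $\range(P)$ and a space that contains the row space of $PA$.
As in a ULV decomposition \cite{Ste93}, the matrix $A$ becomes block lower triangular,
$$P=\begin{pmatrix}I_k&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}L&0\\C&D\end{pmatrix},\qquad
L\in\real^{k\times k}.$$
With the SVDs of $L$ and $D$ we can arrange that both are diagonal, with non-negative diagonal elements
$l_i$ and $d_j$. The non-zero part of $(I-P)A$ is $Z\equiv\begin{pmatrix}C&D\end{pmatrix}$.

Set $\tau\equiv\sigma_{k+1}(A)$. Let $L^{\uparrow}$ and $D^{\downarrow}$ be the diagonal matrices, of the
same sizes as $L$ and $D$, with diagonal elements $\max\{l_i,\tau\}$ and $\min\{d_j,\tau\}$. Define
\begin{equation}\label{e_E}
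E\equiv\begin{pmatrix}E_1\\E_2\end{pmatrix},\qquad
E_1\equiv\begin{pmatrix}L^{\uparrow}-L&0\end{pmatrix},\qquad
E_2\equiv\begin{pmatrix}-C&D^{\downarrow}-D\end{pmatrix}.
\end{equation}
Then $A+E=\diag(L^{\uparrow},D^{\downarrow})$, and $P$ is dominant for $A+E$ by (\ref{e_crit}). Since
$\sigma_{k+1}(D)\leq\tau$, at most $k$ of the $d_j$ are changed. Hence $\rank(E)\leq2k$.

For the analysis we split the Gram matrix at the level $\tau^2$,
\begin{equation}\label{e_split}
K\equiv(\tau^2I-AA^T)_+,\qquad N\equiv(AA^T-\tau^2I)_+,\qquad M\equiv\tau^2I-K,
\end{equation}
so that $AA^T=M+N$ and $0\preceq M\preceq\tau^2I$. The eigenvalues of $M$ are
$\sigma_{k+1}(A)^2,\ldots,\sigma_m(A)^2$ together with $k$ copies of $\tau^2$. Subscripts $11$ and $22$
denote the diagonal blocks of orders $k$ and $m-k$.

\subsection{Backward error, and Schatten norm excess}\label{s_sch}
We show that each block row of $E$ is bounded by the excess.

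\begin{theorem}\label{t_eta}
For all $1\leq p<\infty$, the matrices in (\ref{e_E}) satisfy
$$\spn{E_1}\leq\delta_p(PA),\qquad\spn{E_2}\leq\delta_p(PA),\qquad\spn{E}\leq2^{1/\ell}\,\delta_p(PA).$$
\end{theorem}

\begin{proof}
The third bound follows from the first two and (\ref{e_part}). Abbreviate $\delta\equiv\delta_p(PA)$ and
$r\equiv p/2$.

\smallskip\noindent\emph{1. Second block row.}
Since $D^{\downarrow}$ and $D-D^{\downarrow}$ are diagonal and non-negative,
$$ZZ^T=CC^T+DD^T\ \succeq\ E_2E_2^T+D^{\downarrow}(D^{\downarrow})^T.$$
Thus the singular values of $Z$ dominate those of $\begin{pmatrix}E_2&D^{\downarrow}\end{pmatrix}$, and
(\ref{e_part}) implies
$$\spn{Z}^q\ \geq\ \spn{E_2}^q+\spn{D^{\downarrow}}^q.$$
The matrix $A-\diag(0,D)$ has rank at most $k$, so $\sigma_j(D)\geq\sigma_{k+j}(A)$ for all $j\geq1$. Also
$\tau\geq\sigma_{k+j}(A)$, and therefore $\sigma_j(D^{\downarrow})\geq\sigma_{k+j}(A)$. This gives
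$\spn{D^{\downarrow}}\geq\spn{A-A_k}$, and hence $\spn{E_2}\leq\delta$.

\smallskip\noindent\emph{2. First block row: Reduction.}
We have $K_{11}\succeq0$ and $K_{11}\succeq\tau^2I_k-L^2$. Weyl's monotonicity theorem and
$(\tau-l_i)_+^2\leq(\tau^2-l_i^2)_+$ imply
$$\spn{E_1}^p=\sum_i(\tau-l_i)_+^p\ \leq\ \tr K_{11}^r.$$
So it suffices to show $\tr K_{11}^r\leq\delta^p$. For $1\leq i\leq m-k$ set
$$a_i\equiv\tau^2-\lambda_i(K)=\sigma_{m+1-i}(A)^2,\qquad b_i\equiv\tau^2-\lambda_i(K_{22}).$$
The $b_i$ are the eigenvalues of $M_{22}$, and $0\preceq M_{22}\preceq ZZ^T$. Thus
\begin{equation}\label{e_ab}
\spn{A-A_k}^p=\sum_ia_i^r,\qquad\spn{Z}^p\geq\sum_ib_i^r.
\end{equation}

\smallskip\noindent\emph{3. First block row: $p\geq2$.}
Write $M=W_1+W_2$ with $W_1\equiv M^{1/2}PM^{1/2}$ and $W_2\equiv M^{1/2}(I-P)M^{1/2}$. These two matrices
have the same non-zero eigenvalues as $M_{11}=\tau^2I_k-K_{11}$ and $M_{22}$, respectively. The function
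$\psi(z)\equiv\tau^p-(\tau^2-z)_+^r$ is concave and non-negative on $[0,\infty)$, with $\psi(0)=0$. Since
$K+W_1=\tau^2I-W_2$,
\begin{align*}
\tr\psi(K+W_1)&=m\,\tau^p-\textstyle\sum_ib_i^r,\\
\tr\psi(K)&=(m-k)\,\tau^p-\textstyle\sum_ia_i^r,\\
\tr\psi(W_1)&=k\,\tau^p-\tr K_{11}^r.
\end{align*}
Rotfel'd's theorem and (\ref{e_ab}) give $\tr K_{11}^r\leq\sum_ib_i^r-\sum_ia_i^r\leq\delta^p$.

\smallskip\noindent\emph{4. First block row: $p\leq2$.}
Now write $K=K^{1/2}PK^{1/2}+K^{1/2}(I-P)K^{1/2}$. The summands have the same non-zero eigenvalues as
$K_{11}$ and $K_{22}$, and both $K$ and the second summand have at least $k$ zero eigenvalues. By
Lidskii's theorem, the non-negative numbers $b_i-a_i=\lambda_i(K)-\lambda_i(K_{22})$ are majorized by the
eigenvalues of $K_{11}$, once both lists are padded with zeros to length $m$. The concavity of $z^r$
implies $\tr K_{11}^r\leq\sum_i(b_i-a_i)^r$. The reverse Minkowski inequality for $r\leq1$ and
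(\ref{e_ab}) then give
$$\big(\tr K_{11}^r\big)^{1/r}\ \leq\ \Big(\sum_i(b_i-a_i)^r\Big)^{1/r}\ \leq\
\Big(\sum_ib_i^r\Big)^{1/r}-\Big(\sum_ia_i^r\Big)^{1/r}\ \leq\ \delta^2,$$
which is the required bound.
\end{proof}

The bounds for the two block rows also control the backward error of an arbitrary approximation.

\begin{theorem}\label{t_four}
If $\rank(\hA)\leq k$ and $1\leq p<\infty$, then $\beta(\hA)\leq4\,\delta_p(\hA)$.
\end{theorem}

\begin{proof}
Use the notation (\ref{e_setup}), and set $P\equiv\diag(I_k,0)$ and $\delta\equiv\delta_p(\hA)$. The last
$m-k$ rows of $R$ are those of $A$, so their Schatten $p$-norm is at least $\spn{A-A_k}$. The same holds
for the last $n-k$ columns. From (\ref{e_part}) we conclude that $\delta_p(PA)\leq\delta$, and that the
first block row and the first block column of $R$ have two-norm at most $\delta$.

Apply Theorem~\ref{t_eta} to $P$. The definition (\ref{e_E}) and $PA=\hA+PR$ give
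$$\|(I-P)A\|_2\leq\tau+\|E_2\|_2,\qquad\tau\leq\sigma_k(PA)+\|E_1\|_2,\qquad\sigma_k(PA)\leq\hs+\|PR\|_2.$$
Hence $\|R_{22}\|_2\leq\|(I-P)A\|_2\leq\hs+3\delta$. A suitable scalar multiple $T$ of $R_{22}$ therefore
has $\|T\|_2\leq\hs$ and $\|R_{22}-T\|_2\leq3\delta$. By (\ref{e_crit}), $\hA$ is a truncation of
$\diag(S,T)$. The difference $A-\diag(S,T)$ has a block diagonal part of two-norm at most $3\delta$, and
an off-diagonal part of two-norm at most $\delta$.
\end{proof}

\subsection{Square and wide matrices in the Frobenius norm}\label{s_wide}
Whether $P$ is dominant for $B$ depends only on $BB^T$. We may therefore construct the perturbation with
any number of columns, and return to $n$ columns afterwards. The next lemma does this. It is a standard
property of the Bures--Wasserstein distance \cite{BJL19}, and the only place where $m\leq n$ is used.

\begin{lemma}\label{l_cols}
Let $m\leq n$, and let $X$ and $Y$ be matrices of the same size with $XX^T=AA^T$. Then there is
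$B\in\real^{m\times n}$ with $BB^T=YY^T$ and $\|A-B\|_F\leq\|X-Y\|_F$.
\end{lemma}

\begin{proof}
Since $m\leq n$, there is $B_0\in\real^{m\times n}$ with $B_0B_0^T=YY^T$. Choose an orthogonal $Q$ with
$\tr(A^TB_0Q)=\|A^TB_0\|_*$, and set $B\equiv B_0Q$. The squared non-zero singular values of both $A^TB_0$
and $X^TY$ are the non-zero eigenvalues of $AA^TYY^T$. Thus $\tr(A^TB)=\|X^TY\|_*\geq\tr(X^TY)$, while
$\|A\|_F=\|X\|_F$ and $\|B\|_F=\|Y\|_F$.
\end{proof}

The Frobenius norm excess is linear in the two matrices $K$ and $N$ from (\ref{e_split}). This reduces the
problem to the case where $A$ is itself an orthogonal projector, which is treated in Appendix~\ref{s_app}.

\begin{theorem}\label{t_wide}
If $m\leq n$, then $\eta_F(P)^2\leq\tr N_{22}+\frac54\tr K_{11}\leq\frac54\,\delta_F(PA)^2$.
\end{theorem}

\begin{proof}
The second inequality follows from $\|A_k\|_F^2=k\tau^2+\tr N$ and $AA^T=\tau^2I-K+N$, which give
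$$\delta_F(PA)^2=\|A_k\|_F^2-\tr(PAA^T)=\tr N_{22}+\tr K_{11}.$$

Since $0\preceq M\preceq\tau^2I$, an eigenvalue decomposition of $M$ yields orthogonal projectors
$\Pi_0,\ldots,\Pi_m$ and weights $\omega_i\geq0$ with
$$M=\sum_i\omega_i\,\Pi_i,\qquad\sum_i\omega_i=\tau^2,\qquad\text{and hence}\qquad K=\sum_i\omega_i\,(I-\Pi_i).$$
For each $i$, Lemma~\ref{l_two} provides a matrix $F_i$ with $F_iF_i^T=\diag(I_k,H_i)$,
$0\preceq H_i\preceq I$, and $\|\Pi_i-F_i\|_F^2\leq\frac54\tr(P(I-\Pi_i))$. Define
$$X\equiv\begin{pmatrix}N^{1/2}&\sqrt{\omega_0}\,\Pi_0&\cdots&\sqrt{\omega_m}\,\Pi_m\end{pmatrix},\qquad
Y\equiv\begin{pmatrix}PN^{1/2}&\sqrt{\omega_0}\,F_0&\cdots&\sqrt{\omega_m}\,F_m\end{pmatrix}.$$
Then $XX^T=N+M=AA^T$ and $\|X-Y\|_F^2\leq\tr N_{22}+\frac54\tr K_{11}$. Moreover,
$$YY^T=\diag\Big(\tau^2I_k+N_{11},\ \sum_i\omega_iH_i\Big).$$
The eigenvalues of the first block are at least $\tau^2$, and those of the second are at most $\tau^2$.
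Thus $P$ is dominant for the matrix $B$ from Lemma~\ref{l_cols}, and $\eta_F(P)\leq\|A-B\|_F\leq\|X-Y\|_F$.
\end{proof}

\subsection{Tightness}\label{s_tight2}
In the first two examples, $A$ has many singular values equal to one. A perturbation of bounded Schatten
norm cannot move all of them, so $\sigma_k(A+E)$ cannot be much smaller than one.

\begin{example}[The constant $\sqrt2$]\label{x_2}
Let $2\leq p<\infty$, $m=n+k$, $P=\diag(I_k,0)$, and
$$A=\begin{pmatrix}0\\I_n\end{pmatrix},\qquad\text{so that}\qquad\delta_p(PA)^p=n-(n-k)=k.$$
Let $E$ attain $\eta_p(P)$, and set $B\equiv A+E$ and $t\equiv\sigma_k(B)$. Take an SVD of $B$ with
$U_kU_k^T=P$. The columns of $BV_k=U_k\Sigma_k$ lie in $\range(P)$, while those of $AV_k$ are orthonormal
and orthogonal to $\range(P)$. Hence $(EV_k)^T(EV_k)=\Sigma_k^2+I_k$, and
$$\eta_p(P)\ \geq\ \spn{EV_k}\ \geq\ \sqrt{1+t^2}\ \delta_p(PA).$$
Mirsky's theorem and Theorem~\ref{t_eta} give $(n-k)\,(1-t)_+^p\leq\spn{E}^p\leq2^{p/2}k$. As
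$n\to\infty$, therefore, $(1-t)_+\to0$ and $\eta_p(P)/\delta_p(PA)\to\sqrt2$.
\end{example}

\begin{example}[The constant $5/4$]\label{x_54}
Let $m=n>2k$, $c\equiv\sqrt{1/3}$, $s\equiv\sqrt{2/3}$, $P=\diag(I_k,0)$, and
$$A=\begin{pmatrix}c\,I_k&0&0\\s\,I_k&0&0\\0&0&I_{m-2k}\end{pmatrix}.$$
This matrix has $m-k$ singular values equal to one, and $\delta_F(PA)^2=k-kc^2=2k/3$. Its first two block
rows are $cW^T$ and $sW^T$, where $W$ consists of the leading $k$ columns of $I_m$.

Let $E$ attain $\eta_F(P)$, and define $B$, $t$ and $V_k$ as in Example~\ref{x_2}. The first block row of
$B$ is $\Gamma V_k^T$ for some $\Gamma\in\real^{k\times k}$ with $\sigma_k(\Gamma)=t$. The second block row
$B_2$ satisfies $B_2V_k=0$. With $\Phi\equiv W^TV_k$, completing the square in $\Phi$ gives
\begin{align*}
\|E\|_F^2&\geq\|\Gamma V_k^T-cW^T\|_F^2+\|(B_2-sW^T)V_k\|_F^2\\
&=\|\Gamma\|_F^2+kc^2-2c\,\tr(\Gamma^T\Phi)+s^2\|\Phi\|_F^2\\
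&\geq kc^2+(1-c^2/s^2)\,\|\Gamma\|_F^2\ \geq\ k\,\big(\tfrac13+\tfrac12t^2\big).
\end{align*}
Mirsky's theorem and Theorem~\ref{t_wide} give $(m-2k)(1-t)_+^2\leq\|E\|_F^2\leq5k/6$. As $m\to\infty$,
therefore, $(1-t)_+\to0$ and $\eta_F(P)^2\to5k/6=\frac54\,\delta_F(PA)^2$.
\end{example}

\begin{example}[The exponent, and the two-norm]\label{x_exp}
If $P$ is dominant for $A+E$, then $(I-P)(A+E)(A+E)^TP=0$, and consequently
\begin{equation}\label{e_res}
\|(I-P)AA^TP\|_2\ \leq\ 2\,\|A\|_2\|E\|_2+\|E\|_2^2.
\end{equation}
Let $k=1$, and suppose that $\eta_p(P)^{\nu}\leq c_0\,(\spn{(I-P)A}^{\nu}-\spn{A-A_k}^{\nu})$ holds for all
$A$ and $P$, with constants $c_0,\nu>0$.

First take $A=\diag(2,1)$, and let $P$ project onto $(\cos\epsilon,\sin\epsilon)^T$. Then
$\spn{(I-P)A}^2=1+3\sin^2\epsilon$ and $\spn{A-A_k}=1$. The left side of (\ref{e_res}) equals
$3\sin\epsilon\cos\epsilon$. As $\epsilon\to0$ we obtain $\epsilon^{\nu}=O(\epsilon^2)$, so $\nu\geq2$.

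Next take
$$A=\begin{pmatrix}2&0\\ \epsilon&0\\0&1\end{pmatrix},\qquad P=\diag(1,0,0),\qquad0<\epsilon\leq1.$$
Then $\spn{(I-P)A}^p=1+\epsilon^p$ and $\spn{A-A_k}=1$. The left side of (\ref{e_res}) equals $2\epsilon$.
Hence $\epsilon^{\nu}=O(\epsilon^p)$, so $\nu\geq p$.

The second pair also satisfies $\|(I-P)A\|_2=1=\|A-A_k\|_2$. Thus $P$ is optimal in the two-norm, although
its backward error is positive by (\ref{e_res}).
\end{example}

\appendix
\section{Two projectors}\label{s_app}
We use the following form of the CS decomposition \cite{PW94}. For orthogonal projectors
$P,\Pi\in\real^{m\times m}$, the space $\real^m$ is an orthogonal direct sum of lines and planes that are
invariant under both. Each plane has an orthonormal basis in which
\begin{equation}\label{e_cs}
P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Pi=uu^T,\qquad u=\begin{pmatrix}c\\s\end{pmatrix},\qquad
c,s>0,\quad c^2+s^2=1.
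\end{equation}

\begin{lemma}\label{l_two}
Let $P=\diag(I_k,0)$, and let $\Pi\in\real^{m\times m}$ be an orthogonal projector of any rank. Then there
is $F\in\real^{m\times m}$ with $FF^T=\diag(I_k,H)$, where $0\preceq H\preceq I$, and
$$\|\Pi-F\|_F^2\ \leq\ \tfrac54\,\tr\big(P(I-\Pi)\big).$$
\end{lemma}

\begin{proof}
We define $F$ separately on each line and plane, since both sides of the inequality are additive. On a
line, $P$ and $\Pi$ are scalars in $\{0,1\}$, and $F\equiv\max\{P,\Pi\}$ satisfies $(\Pi-F)^2=P(1-\Pi)$.

On a plane (\ref{e_cs}) we have $\tr(P(I-\Pi))=s^2$. Set $\gamma\equiv\min\{1,3c/2\}$, choose an
orthonormal basis $v_1,v_2$ of the plane with $u^Tv_1=\gamma$, and define
$$F\equiv\begin{pmatrix}v_1^T\\ s\,(u^Tv_2)\,v_2^T\end{pmatrix},\qquad\text{so that}\qquad
FF^T=\begin{pmatrix}1&0\\0&s^2(1-\gamma^2)\end{pmatrix}.$$
The rows of $\Pi$ are $c\,u^T$ and $s\,u^T$. Therefore
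$$\|\Pi-F\|_F^2=1+c^2-2c\gamma+s^2\gamma^2.$$
If $c\geq2/3$, then $\gamma=1$, and this expression equals $2s^2/(1+c)\leq\frac65s^2$. If $c<2/3$, then
$\gamma=3c/2$, and it equals
$$1+\tfrac14c^2-\tfrac94c^4\ =\ \tfrac54s^2-\tfrac14(1-3c^2)^2\ \leq\ \tfrac54s^2.$$
On every line and plane, $FF^T$ is the identity on $\range(P)$ and satisfies $FF^T\preceq I$. Hence the
direct sum has the required form.
\end{proof}

\end{document}
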